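\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal{U}_m}
\newcommand{\cV}{\mathcal{V}_r}
\newcommand{\cD}{\mathcal{D}_r}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PCA}{\hat{\mathcal{U}}_m}
\newcommand{\ARG}{\hat{\mathcal{U}}_m^{ARG}}

\title{A Short Proof that Reference Directions Reduce All Principal Angles in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yoon and Jung that the Adaptive Reference-Guided (ARG) estimator improves on the sample principal component subspace when the dimension grows and the sample size is fixed. The proof rests on one identity: the negatively ridged sample covariance matrix maps the noise part of the leading sample components to their signal part, up to a vanishing error. A single projection formula then gives the limiting principal angles of both estimators. The argument needs no limits of sample eigenvectors, no conditioning lemma for the discriminant vectors, and no covering of the sphere. Under the original assumptions it also yields a stronger conclusion: one informative reference direction is enough to reduce every principal angle strictly, whatever the number of spikes.
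\end{abstract}

\section{Introduction}\label{sec:intro}

In high-dimension, low-sample size (HDLSS) data \citep{Hall2005}, a few observations are available on a very large number of variables. A spiked covariance model \citep{Johnstone2001} describes such data by a small number $m$ of dominant directions of variation. Their span, the true principal component (PC) subspace, is the object to be estimated.

Let the dimension $p$ tend to infinity with the sample size $n$ fixed, and let the spikes grow linearly in $p$. The sample PC subspace then stays at positive angles from its target \citep{Jung2012}. \cite{Yoon2024} correct it by means of \textit{reference directions}, vectors chosen in advance that may be partly aligned with the target. Their main result, Theorem~7 of that paper, compares the resulting Adaptive Reference-Guided (ARG) estimator with the sample PC subspace through the limiting matrix $A$ of inner products between true PC directions and references. Asymptotically, all principal angles decrease strictly if $A$ has full rank, none increases if $A$ is nonzero and rank deficient, and none changes if $A=0$. Their proof imports two limit theorems for individual sample eigenvectors, from \cite{Jung2012} and \cite{Chang2021}. It continues with a non-degeneracy lemma for two Gram matrices, a coordinatewise proof of asymptotic orthogonality, and a three-part comparison of singular values by coverings of the sphere.

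In this paper, we prove the theorem directly from the model assumptions, without these ingredients. Write the suitably scaled leading part of the sample covariance matrix as $HH^\top$, where $H$ has $m$ columns, and let $N$ be the component of $H$ orthogonal to the true PC subspace. The law of large numbers gives $N^\top N\approx I_m$, and therefore
\begin{equation}\label{eq:idea}
(HH^\top-I_p)N=HN^\top N-N\approx H-N .
\end{equation}
Thus the negatively ridged matrix $HH^\top-I_p$ sends the noise $N$ to the signal $H-N$. The ARG estimator discards the vectors that this symmetric matrix sends into the span of the references. The references are nearly orthogonal to the noise, so the discarded vectors are nearly orthogonal to the signal. What remains is a projection formula and Weyl's inequality.

Corrections of sample eigenvectors by prior information were developed for one spike by \cite{Goldberg2022} and \cite{Shkolnik2022}. For several spikes and one reference, \cite{Gurdogan2024} construct corrected eigenvectors with a larger projection onto the true PC subspace. \cite{Shkolnik2025} give a James--Stein estimator for several spikes and references, which \cite{Yoon2024} identify with the ARG estimator. The orthogonality of negatively ridged vectors to the signal, and its use for subspace estimation, are due to \cite{Chang2021} and \cite{Yoon2024}. We keep that plan and replace its proof. The passage to the Gram matrix of the observations is standard \citep{Jung2009}, and \cite{Bernstein2026} likewise derive the error of ordinary PCA from two properties of the noise. The closest later work is \cite{Seong2026}, who study a related estimator when $p$ and $n$ grow proportionally, and also establish its asymptotic equivalence with the HDLSS estimator for fixed $n$. In their Section~3.4, starting from limits of individual eigenvectors, they compute a limiting Gram matrix by projecting on the references first. We project in the same order, and our Theorem~\ref{thm:limit} is the fixed-$n$ counterpart of their formula.

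Our contribution is the route through \eqref{eq:idea}, in which no eigenvector has to converge. We also show that strict improvement of all angles holds whenever $A\neq0$, which merges the first two cases of the original theorem. This includes full-rank $A$ with fewer references than spikes. That case falls within the statement of \cite{Yoon2024}, but their proof of strictness uses $\operatorname{rank}A=m$.

\section{Asymptotics of the signal and the noise}\label{sec:model}

We use the model of \cite{Yoon2024}. The columns of $X=[X_1,\dots,X_n]$ are independent draws from an absolutely continuous distribution on $\Real^p$, with mean $\mu$ and covariance matrix $\sum_{j=1}^p\lambda_ju_ju_j^\top$. Here $\lambda_1\ge\dots\ge\lambda_p>0$ and the $u_j$ are orthonormal. The true PC subspace $\cU$ is the column space of $U_m=[u_1,\dots,u_m]$. All limits are taken as $p\to\infty$ with $n$ and $m$ fixed, where $1\le m\le n-2$.

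\begin{Assumption}\label{as:spike}
We have $\lambda_j=\sigma_j^2p+\tau_j^2$ for $j\le m$ and $\lambda_j=\tau_j^2$ for $j>m$, with $\sigma_j,\tau_j>0$. The $\tau_j$ are uniformly bounded, and $p^{-1}\sum_{j=1}^p\tau_j^2\to\tau^2>0$.
\end{Assumption}

The standardized scores $z_{ji}=\lambda_j^{-1/2}u_j^\top(X_i-\mu)$ have mean zero and variance one. They are uncorrelated across $j$ and independent across $i$. Put $z_j=(z_{j1},\dots,z_{jn})^\top$.

\begin{Assumption}\label{as:mixing}
The fourth moments of the scores are uniformly bounded. For each $i$, the scores $z_{1i},\dots,z_{pi}$ are the first $p$ terms of one infinite sequence, which is $\rho$-mixing after a permutation $\pi$ of its indices.
\end{Assumption}

We need only one consequence of mixing, immediate from its definition: $|\operatorname{Cov}(z_{ji}^2,z_{li}^2)|\le\kappa\rho(h)$ whenever $|\pi(j)-\pi(l)|\ge h$, where $\kappa$ bounds the fourth moments and $\rho(h)\to0$ as $h\to\infty$.

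The references are a fixed number $r\ge1$ of non-random unit vectors. They form the columns of $V_r=[v_1,\dots,v_r]$ and span the subspace $\cV$.

\begin{Assumption}\label{as:gram}
The references are linearly independent, and $V_r^\top V_r$ has a non-singular limit $V^G$.
\end{Assumption}

\begin{Assumption}\label{as:align}
The $m\times r$ matrix $U_m^\top V_r$ has a limit $A$.
\end{Assumption}

Write $P_{\mathcal T}$ for the orthogonal projection onto a subspace $\mathcal T$, $\phi_k(B)$ for the $k$th largest eigenvalue of a symmetric matrix $B$, and $\preceq$ for the positive semidefinite order. The symbols $o_P(1)$ and $O_P(1)$ refer to the operator norm. We use Weyl's inequalities in the form that $\phi_k$ is monotone for $\preceq$ and $1$-Lipschitz for this norm.

Two $m\times m$ matrices determine all the limits. The first measures the information in the references:
\begin{equation}\label{eq:Gamma}
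\Gamma:=\lim_{p\to\infty}U_m^\top P_{\cV}U_m=A(V^G)^{-1}A^\top .
\end{equation}
Clearly $0\preceq\Gamma\preceq I_m$, and $\Gamma=0$ exactly when $A=0$. The second measures the information in the sample:
\[
M:=\tau^{-2}\,W^\top(I_n-1_n1_n^\top/n)W,\qquad W=[\sigma_1z_1,\dots,\sigma_mz_m].
\]
This is $\Omega/\tau^2$ in the notation of \cite{Yoon2024}. The matrix $W$ does not depend on $p$, and it has a density because $X$ does. As $W$ ranges over $\Real^{n\times m}$, the matrix $M$ takes every positive semidefinite value, since $n-1\ge m$. A nonzero polynomial in $W$ vanishes only on a Lebesgue null set. Hence, for any polynomial $f$ in the entries of an $m\times m$ matrix,
\begin{equation}\label{eq:generic}
f(B)\ne0\ \text{ for some }B\succeq0\quad\Longrightarrow\quad f(M)\neq0\ \text{ almost surely}.
\end{equation}
In particular, taking $f=\det$ shows that $M$ is almost surely positive definite.

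Let $S=n^{-1}X(I_n-1_n1_n^\top/n)X^\top=\sum_{k=1}^{n-1}\hat\lambda_k\hat u_k\hat u_k^\top$ be the spectral decomposition of the sample covariance matrix, with $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$. Set
\[
\PCA=\operatorname{span}(\hat u_1,\dots,\hat u_m),\qquad
S_m=\sum_{k=1}^m\hat\lambda_k\hat u_k\hat u_k^\top,\qquad
\tilde\lambda=\frac{1}{n-m-1}\sum_{k=m+1}^{n-1}\hat\lambda_k .
\]
The following lemma splits a factor of $S_m$ into signal and noise. It contains all the probabilistic estimates that we need.

\begin{lem}\label{lem:split}
Let Assumptions \ref{as:spike} and \ref{as:mixing} hold, and put $c_p=n/(\tau^2p)$ and $t=c_p\tilde\lambda$. There are an $m\times m$ matrix $F$ and a $p\times m$ matrix $N$ such that
\[
c_pS_m=HH^\top,\qquad H=U_mF+N,\qquad U_m^\top N=0,
\]
and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $N^\top N\toP I_m$ and $P_{\cV}N=o_P(1)$.
\item $t\toP1$ and $FF^\top\toP M$.
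\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let the columns of $K\in\Real^{n\times(n-1)}$ be an orthonormal basis of $1_n^\perp$, and put $Y=XK/(\tau\sqrt p)$. Then $YY^\top=c_pS$ and
\[
Y=U_mG+EK,\qquad G=U_m^\top Y\to W^\top K/\tau,\qquad E=\frac1{\tau\sqrt p}\sum_{j>m}\tau_ju_jz_j^\top .
\]
Let $R\in\Real^{(n-1)\times m}$ hold the $m$ leading right singular vectors of $Y$. The matrices $H=YR$, $F=GR$ and $N=EKR$ satisfy the three identities.

(i) The mean of $E^\top E=(\tau^2p)^{-1}\sum_{j>m}\tau_j^2z_jz_j^\top$ tends to $I_n$. An off-diagonal entry is a sum of uncorrelated terms, by independence of the observations, and has variance $O(1/p)$. For each $j$, fewer than $2h$ indices $l$ satisfy $|\pi(j)-\pi(l)|<h$. The variance of a diagonal entry is therefore at most a constant times $h/p+\rho(h)$, for every $h\geq1$, and so it also tends to zero. Thus $E^\top E\toP I_n$. For a non-random unit vector $v$,
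\begin{equation}\label{eq:moment}
\mathbb E\norm{E^\top v}^2=\frac{n}{\tau^2p}\sum_{j>m}\tau_j^2(u_j^\top v)^2=O(1/p).
\end{equation}
Summing over an orthonormal basis of $\cV$ gives $P_{\cV}E=o_P(1)$. Since $KR$ has orthonormal columns, both conclusions pass from $E$ to $N$.

(ii) We have $Y^\top Y=G^\top G+I_{n-1}+o_P(1)$, so $c_p\hat\lambda_k=\phi_k(G^\top G)+1+o_P(1)$ for every $k\le n-1$. The rank of $G^\top G$ is at most $m$. Averaging over $k>m$ gives $t\toP1$, and summing over $k\le m$ gives
\[
\tr(FF^\top)=\tr(H^\top H)-\tr(N^\top N)=\tr(GG^\top)+o_P(1).
\]
The positive semidefinite matrix $GG^\top-FF^\top=G(I_{n-1}-RR^\top)G^\top$ thus has trace $o_P(1)$, and so is itself $o_P(1)$. Finally, $GG^\top\to M$.
\end{proof}

Since $M$ is positive definite, $F$ is invertible with probability tending to one, and $F$, $F^{-1}$, $N$ and $H$ are all $O_P(1)$. From now on, inverses of sample quantities are taken on events whose probability tends to one.

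\section{Principal angles of the ARG estimator}

\subsection{The negatively ridged subspace}

\cite{Yoon2024} define the signal subspace, the negatively ridged discriminant subspace and the ARG estimator by
\[
\cS=\PCA+\cV,\qquad \cD=(S_m-\tilde\lambda I_p)^{-1}\cV,\qquad \ARG=\cS\cap\cD^\perp .
\]
Put $T=c_p(S_m-\tilde\lambda I_p)=HH^\top-tI_p$. By Lemma~\ref{lem:split}, the eigenvalues of $T$ are $\phi_k(H^\top H)-t\toP\phi_k(M)>0$ for $k\le m$, and $-t\toP-1$. So $T=O_P(1)$, and $\cD=T^{-1}\cV$ is well defined and has dimension $r$. Also $\cD\subset\cS$, because $td=HH^\top d-Td\in\PCA+\cV$ for every $d\in\cD$.

\begin{thm}\label{thm:orth}
Under Assumptions \ref{as:spike} and \ref{as:mixing}, $P_{\cD}U_m=o_P(1)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:orth}]
Since $H^\top N=N^\top N$, Lemma~\ref{lem:split} gives
\[
TN=HN^\top N-tN=H-N+o_P(1)=U_mF+o_P(1).
\]
The symmetric matrix $T$ maps $\cD$ into $\cV$, so $P_{\cD}T=P_{\cD}TP_{\cV}$. Hence
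\[
P_{\cD}U_mF=P_{\cD}T\,(P_{\cV}N)+o_P(1)=o_P(1).
\]
Multiply on the right by $F^{-1}=O_P(1)$.
\end{proof}

For a subspace $\mathcal T$, define the \textit{error matrix}
\[
L(\mathcal T)=U_m^\top(I_p-P_{\mathcal T})U_m .
\]
If $\dim\mathcal T=m$, its eigenvalues are the squared sines of the principal angles $\theta_1(\mathcal T,\cU)\le\dots\le\theta_m(\mathcal T,\cU)$. Theorem~\ref{thm:orth} allows us to replace $\ARG$ by $\cS$, after which one computation handles both estimators.

\begin{thm}\label{thm:limit}
Let Assumptions \ref{as:spike}--\ref{as:align} hold, and put $C=I_m-\Gamma$. Then $\dim\ARG=m$ with probability tending to one, and
\[
L(\ARG)\toP(I_m+CM)^{-1}C,\qquad L(\PCA)\toP(I_m+M)^{-1}.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Since $P_{\ARG}=P_{\cS}-P_{\cD}$, Theorem~\ref{thm:orth} gives $L(\ARG)=L(\cS)+o_P(1)$. Let $Q=I_p-P_{\cV}$. We have $U_m^\top QU_m\to C$ by \eqref{eq:Gamma} and $QN=N+o_P(1)$ by Lemma~\ref{lem:split}, so
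\[
U_m^\top QH=CF+o_P(1),\qquad H^\top QH=I_m+F^\top CF+o_P(1).
\]
As $I_m+F^\top CF\succeq I_m$, the matrix $QH$ has rank $m$ with probability tending to one, and $(H^\top QH)^{-1}=(I_m+F^\top CF)^{-1}+o_P(1)$. Now $\cS$ is the orthogonal sum of $\cV$ and the column space of $QH$. Therefore $\dim\ARG=(r+m)-r=m$ and $I_p-P_{\cS}=Q-QH(H^\top QH)^{-1}H^\top Q$. It follows that
\begin{align*}
L(\cS)&=C-CF(I_m+F^\top CF)^{-1}F^\top C+o_P(1)\\
&=(I_m+CFF^\top)^{-1}C+o_P(1),
\end{align*}
by the identity $I-B(I+B'B)^{-1}B'=(I+BB')^{-1}$ with $B=CF$ and $B'=F^\top$. The first limit follows from $FF^\top\toP M$; the matrix $I_m+CM$ is invertible because it is similar to $I_m+M^{1/2}CM^{1/2}$. The same computation with $\{0\}$ in place of $\cV$, so that $\cS=\PCA$, $Q=I_p$ and $C=I_m$, gives the second limit.
\end{proof}

\subsection{The single-spike case}

When $m=1$, both $M$ and $\Gamma$ are scalars, and Theorem~\ref{thm:limit} reads
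\[
\cot^2\theta_1(\PCA,\cU)\toP M,\qquad
\cot^2\theta_1(\ARG,\cU)\toP M+\frac{\Gamma}{1-\Gamma}\quad(\Gamma<1).
\]
If $\Gamma=1$, the ARG angle tends to zero. The term $\Gamma/(1-\Gamma)$ is the limiting squared cotangent of the angle between $u_1$ and $\cV$, so the squared cotangents of the sample and of the references add. For $r=1$ this is a rearrangement of Theorem~5 of \cite{Yoon2024}. The gain is at least $\Gamma$, and this is the bound that we carry over to matrices.

\subsection{The multi-spike case}

We first check that adding $\Gamma$ raises every eigenvalue of $M$. This is immediate if $\operatorname{rank}A=m$, since $\Gamma$ is then positive definite. The next lemma covers every nonzero $\Gamma$. Its proof spells out two classical arguments: the equality case of Weyl's inequality \citep[Section~4.3]{Horn2013} and the eigenvector test for controllability \citep{Hautus1969}.

\begin{lem}\label{lem:strict}
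If $\Gamma\neq0$, then almost surely $\phi_k(M+\Gamma)>\phi_k(M)$ for $k=1,\dots,m$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:strict}]
Let $a$ be a nonzero column of $\Gamma$, and put $f(B)=\det[a,Ba,\dots,B^{m-1}a]$. Choose an orthonormal basis $b_1,\dots,b_m$ with every $b_j^\top a\ne0$. At $B=\sum_jj\,b_jb_j^\top$, the value of $f$ is $\pm\prod_jb_j^\top a$ times the Vandermonde determinant of $1,\dots,m$, which is nonzero. By \eqref{eq:generic}, the vectors $a,Ma,\dots,M^{m-1}a$ almost surely span $\Real^m$.

By a dimension count, some unit vector $x$ lies both in the span of the first $k$ eigenvectors of $M$ and in the span of the last $m-k+1$ eigenvectors of $M+\Gamma$. Then
\[
\phi_k(M)\le x^\top Mx\le x^\top(M+\Gamma)x\le\phi_k(M+\Gamma).
\]
Equality in the first step makes $x$ an eigenvector of $M$. Equality in the second gives $\Gamma x=0$, and hence $a^\top x=0$. Together they would make $x$ orthogonal to every $M^ja$, which is impossible when these vectors span $\Real^m$.
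\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:spike}--\ref{as:align}, the following hold for $k=1,\dots,m$.
\begin{enumerate}[label=(\roman*)]
\item If $A\ne0$, then $\mathbb P\big(\theta_k(\ARG,\cU)<\theta_k(\PCA,\cU)\big)\to1$.
\item If $A=0$, then $\theta_k(\ARG,\cU)-\theta_k(\PCA,\cU)\toP0$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem~\ref{thm:limit}, $\theta_k(\ARG,\cU)\toP\alpha_k$ and $\theta_k(\PCA,\cU)\toP\beta_k$, where $\sin^2\alpha_k$ and $\sin^2\beta_k$ are the $k$th smallest eigenvalues of $(I_m+CM)^{-1}C$ and $(I_m+M)^{-1}$.

(i) If $C=I_m-\Gamma$ is invertible, then $C^{-1}\succeq I_m+\Gamma$. Inversion reverses the order of positive definite matrices, so
\[
(I_m+CM)^{-1}C=(C^{-1}+M)^{-1}\preceq(I_m+M+\Gamma)^{-1}.
\]
The inequality between the outer terms extends to singular $C$ on replacing $\Gamma$ by $s\Gamma$ and letting $s\uparrow1$. Since $\Gamma\neq0$, Lemma~\ref{lem:strict} gives, almost surely,
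\[
\sin^2\alpha_k\le\frac1{1+\phi_k(M+\Gamma)}<\frac1{1+\phi_k(M)}=\sin^2\beta_k .
\]
Thus $\theta_k(\PCA,\cU)-\theta_k(\ARG,\cU)$ converges in probability to an almost surely positive limit, and so is positive with probability tending to one.

(ii) If $A=0$, then $C=I_m$ and $\alpha_k=\beta_k$.
\end{proof}

Theorem~\ref{thm:main} contains all three parts of Theorem~7 of \cite{Yoon2024}. Their first part is (i) for $A$ of full rank. Their second, for nonzero rank-deficient $A$, is (i) with an arbitrary $\varepsilon>0$ added to the right-hand side of the inequality. Their third is (ii).

\section{A numerical illustration}

When $C$ is invertible, the limiting angles are given by
\begin{equation}\label{eq:explicit}
\csc^2\alpha_k=\phi_k(M+C^{-1}),\qquad \csc^2\beta_k=\phi_k(M+I_m).
\end{equation}
The two-spike Gaussian experiment of \cite{Yoon2024} has
\[
\mathbb EM=\frac{39}{40}\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
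\Gamma=\frac14\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}6&2\\2&2\end{pmatrix}.
\]
Table~\ref{tab:check} sets \eqref{eq:explicit}, evaluated at $\mathbb EM$, beside the mean angles that they report. Only rough agreement should be expected, since $p$ is finite and the angles are nonlinear in the random matrix $M$. The comparison plays no part in the proof.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
 & ARG, $\theta_1$ & PCA, $\theta_1$ & ARG, $\theta_2$ & PCA, $\theta_2$\\
\hline
Formula \eqref{eq:explicit} at $\mathbb EM$ & 0.347 & 0.621 & 0.726 & 0.792\\
Reported mean, $p=2000$ & 0.349 & 0.620 & 0.736 & 0.820
\end{tabular}
\caption{Principal angles in radians. The second row is from Table~2 of \cite{Yoon2024}.}
\label{tab:check}
\end{table}

\section{Discussion}

Assumptions \ref{as:gram} and \ref{as:align} were used only to obtain the limit \eqref{eq:Gamma}, and the number of references entered the estimates only when \eqref{eq:moment} was summed over a basis of $\cV$. The same proof therefore applies to any non-random reference subspaces of dimension $r=o(p)$ for which $U_m^\top P_{\cV}U_m$ has a limit $\Gamma$. The two cases of Theorem~\ref{thm:main} then become $\Gamma\neq0$ and $\Gamma=0$. For reference subspaces of growing dimension in the proportional regime, see \cite{Seong2026}.

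\end{document}
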